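\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{cond}{Condition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{The largest eigenvalue of the unified CCA and F matrix model:\\ a short proof of the Tracy--Widom law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Omega=(ZU_2U_2^TZ^T)^{-1}ZU_1U_1^TZ^T$, where $Z=T^{1/2}X$, the entries of $X$ are independent, and $U_1,U_2$ are isometries with orthogonal ranges. Han, Pan and Yang proved that the largest eigenvalue of $\Omega$ has a Tracy--Widom limit. We deduce their theorem from the Gaussian case by a single Lindeberg comparison, with no local law and no rigidity estimate. The largest eigenvalue is below $E$ exactly when a certain symmetric matrix is positive definite. A cutoff on the inverse of this matrix makes the indicator of that event smooth, and it also supplies all the bounds used in the comparison. Third moments are handled by the symmetry that changes the sign of a row. Moments of order $4+\gamma$ suffice.
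\end{abstract}

\section{Introduction}

Classical multivariate tests have to be recalibrated when the number of variables is comparable with the sample size, and random matrix theory provides the required limit laws \cite{BS}. For tests based on a largest root, the limit is the Tracy--Widom distribution \cite{TW}. Johnstone \cite{J08} obtained it for two independent Wishart matrices. Han, Pan and Zhang \cite{HPZ} extended it to F matrices formed from two independent non-Gaussian samples.

In many problems the two sums of squares come from the same data. Canonical correlation analysis (CCA) is an example. If $Z$ is one data matrix and $P$ projects onto the row space of the other, the squared sample canonical correlations have the form $\lambda/(1+\lambda)$, where $\lambda$ is an eigenvalue of $(Z(I-P)Z^T)^{-1}ZPZ^T$. Han, Pan and Yang \cite{HPY} covered CCA, F matrices, MANOVA and the multivariate linear model at once by proving the Tracy--Widom law for
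\begin{equation}\label{model}
\Omega=(ZU_2U_2^TZ^T)^{-1}ZU_1U_1^TZ^T .
\end{equation}
The difficulty is that $ZU_1$ and $ZU_2$ need not be independent for non-Gaussian data.

Their proof follows the strategy of \cite{EYY,KY}. It establishes an anisotropic local law by induction on the spectral scale, then an averaged local law, then rigidity of the largest eigenvalue, and finally a Green function comparison theorem. Unmatched third moments require a separate expansion in three of these steps. The later proofs that we know for related models also rest on local laws. Yang \cite{Y} treated CCA under a fourth-order tail condition when both data matrices have independent entries. Chen and Lyu \cite{CL} and Ma, Fan and Misiakiewicz \cite{MFM} treated sample covariance matrices with dependent coordinates, by a dynamical argument and by loop equations respectively.

The proof given here needs no prior estimate on the non-Gaussian matrix. Like \cite{HPY}, it takes the Gaussian limit from the literature. It then uses three observations.

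First, the largest eigenvalue is less than $E>0$ if and only if $S=X(EU_2U_2^T-U_1U_1^T)X^T$ is positive definite. The indicator of this event can jump only where $S^{-1}$ blows up. It therefore becomes smooth when multiplied by a cutoff on a resolvent that contains $S^{-1}$. On the support of the cutoff, the resolvent bounds needed for a comparison hold by definition.

Secondly, the cutoff has to be shown harmless only for Gaussian data. Indeed, it can only decrease an indicator, so the comparison gives a lower bound on the probability of the event and also on that of its complement. These two bounds determine the limit.

Thirdly, all the functions involved are even in each row of $X$. This makes the contribution of the third moments as small as that of the fourth.

Several ingredients come from earlier work. Our linearization is that of \cite{HPY}, rescaled and taken at a real spectral parameter. Lindeberg's method was applied to random matrices by Chatterjee \cite{C}. Tao and Vu \cite{TV} built a smooth cutoff, on inverse eigenvalue gaps, into the test function. Pillai and Yin \cite{PY} replaced whole data vectors. Knowles and Yin \cite{KY} transferred resolvent bounds from the Gaussian case by interpolating between distributions. Our third observation is a general form of the parity counting in \cite{KY,HPY}, and reflects the classical fact that the first Edgeworth correction vanishes for even functions. Spectral edges of $XAX^T$ with indefinite $A$ were studied by Fan and Johnstone \cite{FJ}.

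Section \ref{main} states the theorem. Section \ref{proof} derives it from four lemmas, which are proved in Sections \ref{pconst}--\ref{pcut}.

\section{Main result on $\Omega$}\label{main}

Let $Z=T^{1/2}X$, where $T$ is a positive definite $M_1\times M_1$ matrix and $X$ is a real $M_1\times N$ matrix. Let $U_1$ and $U_2$ have sizes $N\times N_1$ and $N\times(N-N_2)$, with
\[
U_1^TU_1=I_{N_1},\qquad U_2^TU_2=I_{N-N_2},\qquad U_1^TU_2=0 .
\]
The pair $(U_1,U_2)$ may be random if it is independent of $X$, and these relations then need only hold with probability tending to one. Denote the eigenvalues of (\ref{model}) by $\lambda_1\ge\dots\ge\lambda_{M_1}$, and put $\lambda_1=+\infty$ if the inverse does not exist.

\begin{cond}\label{cond}
The entries $X_{ij}$ are independent, $\E X_{ij}=0$, and $\E X_{ij}^2=\tau_i^2>0$ does not depend on $j$. There are constants $\gamma\in(0,1]$ and $C_0$ such that $\E|X_{ij}/\tau_i|^{4+\gamma}\le C_0$ for all $i,j,N$.
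\end{cond}

Set $a=M_1/N_1$ and $b=(N-N_2)/N_1$. Let $F$ be the Marchenko--Pastur law associated with $N_1^{-1}XU_2U_2^TX^T$ when $\tau_i=1$. For $b>a$ it is given by
\[
dF(\lambda)=\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi a\lambda}\,d\lambda\quad\text{on }[\lambda_-,\lambda_+],\qquad \lambda_\pm=(\sqrt b\pm\sqrt a)^2 .
\]

\begin{thm}\label{thm}
Assume Condition \ref{cond}. Let $\liminf N/(M_1+N_2)>1$ and $N_1\le N_2$. Let $N_1/N_2$ and $M_1/(N-N_2)$ stay away from $0$, and let $N_1/M_1$ stay away from $0$ and $\infty$. Then, for every real $s$,
\begin{equation}\label{tw}
\lim_{N\to\infty}\Prob\big(\sigma_NN_1^{2/3}(\lambda_1-\mu_N)\le s\big)=F_1(s),
\end{equation}
where $F_1$ is the Tracy--Widom distribution function of type one. The constants are determined by the number $c_N\in(0,\lambda_-)$ satisfying
\begin{equation}\label{cN}
\int\Big(\frac{c_N}{\lambda-c_N}\Big)^2dF(\lambda)=\frac{N_1}{M_1},
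\end{equation}
through
\begin{equation}\label{musigma}
\mu_N=\frac1{c_N}+\frac{M_1}{N_1}\int\frac{dF(\lambda)}{\lambda-c_N},\qquad
\frac1{\sigma_N^3}=\frac1{c_N^3}+\frac{M_1}{N_1}\int\frac{dF(\lambda)}{(\lambda-c_N)^3}.
\end{equation}
\end{thm}

\begin{rmk}
This is Theorem 2.1 of \cite{HPY} under a weaker moment assumption. That theorem requires moments of all orders, understood to be uniformly bounded as in \cite[Condition 1]{HPZ}.
\end{rmk}

\begin{rmk}
We have made the normalization of $F$ explicit. In \cite{HPY}, $F$ is described as the limiting law of the inverse matrix. The formulas, however, are those of \cite[(2.5)--(2.7)]{HPZ}, where $F$ is the Marchenko--Pastur law of mean one and the matrix studied is $b\,\Omega$. Dilating that law by $b$, as above, gives the constants for $\Omega$ itself. Their closed form in Lemma \ref{const} agrees, up to negligible corrections, with the constants of \cite{J08} and \cite[Section 6]{HPY}.
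\end{rmk}

\section{Proof of Theorem \ref{thm}}\label{proof}

Throughout, $C$ denotes a constant independent of $N$, and $O_p$ has its usual meaning. By the hypotheses, $M_1$, $N_1$ and $N-N_2-M_1$ are all of order $N$.

\subsection{Reductions and linearization}

Multiplying $Z$ on the left by an invertible matrix replaces $\Omega$ by a similar matrix. We may therefore take $T=I$ and $\E X_{ij}^2=1/N$. We may also take $U_1,U_2$ deterministic. Indeed, if (\ref{tw}) holds for every deterministic sequence of pairs, then it holds uniformly over pairs, and we can condition on a random pair.

For $E>0$, put
\[
U=(U_1,U_2),\qquad \Lambda=\diag(-I_{N_1},EI_{N-N_2}),\qquad A=U\Lambda U^T,\qquad S=XAX^T .
\]
Write $S>0$ if $S$ is positive definite. This forces $XU_2U_2^TX^T>0$, so
\begin{equation}\label{event}
\lambda_1<E\iff S>0 .
\end{equation}
When $S$ is invertible, define the real symmetric matrix
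\begin{equation}\label{R}
\begin{split}
R&=\begin{pmatrix}I&0\\0&U\end{pmatrix}
\begin{pmatrix}0&XU\\U^TX^T&-\Lambda^{-1}\end{pmatrix}^{-1}
\begin{pmatrix}I&0\\0&U^T\end{pmatrix}\\
&=\begin{pmatrix}I\\AX^T\end{pmatrix}S^{-1}\begin{pmatrix}I&XA\end{pmatrix}-\begin{pmatrix}0&0\\0&A\end{pmatrix}
\end{split}
\end{equation}
of size $M_1+N$. The second equality is the Schur complement formula. With $\partial_{ij}=\partial/\partial X_{ij}$, the first expression gives
\begin{equation}\label{dR}
\partial_{ij}R=-R\,(e_ie_{M_1+j}^T+e_{M_1+j}e_i^T)\,R .
\end{equation}

\subsection{The Gaussian case}

Let $Y$ be an $M_1\times N$ matrix of independent $N(0,1/N)$ entries, independent of $X$. In this subsection the $\lambda_k$ are computed from $Y$. Set $n=N_1+N-N_2$ and $m=\min(M_1,N_1)$, and define acute angles by
\[
\sin^2\alpha=M_1/n,\qquad \sin^2\beta=N_1/n,\qquad \omega=\alpha+\beta .
\]
Since $\cos\omega\cos(\alpha-\beta)=(N-N_2-M_1)/n$, all three stay away from $0$ and $\pi/2$. Put
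\[
\kappa_N^3=\frac{n^2\sin\alpha\cos\alpha\sin\beta\cos\beta}{\sin^4\omega\cos^4\omega}.
\]
The matrices $YU_1$ and $YU_2$ are independent and Gaussian, so we are in the double Wishart setting. We quote three facts, all about Gaussian matrices.

\begin{itemize}
\item[(G1)] \cite[Sections 3.3 and 10.4]{M}. The nonzero eigenvalues $\lambda_1>\dots>\lambda_m$ have joint density proportional to
\[
\varrho=\prod_{k\le m}\lambda_k^{(|N_1-M_1|-1)/2}(1+\lambda_k)^{-n/2}\prod_{k<l\le m}(\lambda_k-\lambda_l).
\]
\item[(G2)] \cite[Theorem 4]{HM}, \cite{RRV}. For each fixed $k$, the variables $\kappa_N\big(\lambda_l/(1+\lambda_l)-\sin^2\omega\big)$, $l\le k$, converge jointly in law to $\xi_1,\dots,\xi_k$. Here $\xi_1>\xi_2>\cdots$ is the Airy$_1$ point process, $\xi_k\to-\infty$ almost surely, and $\xi_1$ has the continuous distribution function $F_1$.
\item[(G3)] \cite[Theorem II.13]{DS}. For $k\le l$, all singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt l$, with probability at least $1-2e^{-t^2/2}$.
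\end{itemize}

The first lemma is a calculation that identifies the constants.

\begin{lem}\label{const}
Equation (\ref{cN}) has a unique solution in $(0,\lambda_-)$. Moreover, $\mu_N=\tan^2\omega$ and $\sigma_NN_1^{2/3}=\kappa_N\cos^4\omega$.
\end{lem}

In particular, $\mu_N$ and $\sigma_N$ are of order one. The map $\lambda\mapsto\lambda/(1+\lambda)$ has value $\sin^2\omega$ and derivative $\cos^4\omega$ at $\mu_N$. Hence (G2) gives, for Gaussian data and every fixed $k$,
\begin{equation}\label{airy}
(\hat\lambda_1,\dots,\hat\lambda_k)\Rightarrow(\xi_1,\dots,\xi_k),\qquad \hat\lambda_l=\sigma_NN_1^{2/3}(\lambda_l-\mu_N).
\end{equation}
Fix a real $s$ that is not an atom of any $\xi_k$; this excludes at most countably many values. From now on
\[
E=\mu_N+s\,\sigma_N^{-1}N_1^{-2/3},
\]
which is positive for large $N$.

\begin{lem}\label{gauss}
For $R=R(Y)$,
\[
\max_{q,r}|R_{qr}|=O_p(\log N),\qquad \max_q\,(R^2)_{qq}=O_p(N^{2/3}\log N).
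\]
\end{lem}

\subsection{Universality}

The comparison principle is a statement about arbitrary functions of $X$.

\begin{lem}\label{lind}
Let $\phi:\mathbb R^{M_1\times N}\to[0,1]$ be smooth and unchanged when any one row is multiplied by $-1$. Suppose that, everywhere, its partial derivatives of orders $1$ to $11$ in the entries of any single row are bounded by $D$, and
\begin{equation}\label{avg}
N^{-3}\sum_{i\le M_1}\sum_{j,l\le N}\big(|\partial_{ij}^4\phi|+|\partial_{ij}^3\partial_{il}^3\phi|\big)\le\delta .
\end{equation}
Then $|\E\phi(X)-\E\phi(Y)|\le C(\delta+DN^{-\gamma/2})$.
\end{lem}

To define the test functions, let $\epsilon=\gamma/200$, $L=N^\epsilon$ and $K=N^{3/4}$, and fix an even integer $p\ge22/\epsilon$. Put
\begin{equation}\label{Phi}
\Phi=\sum_{q,r}\Big(\frac{R_{qr}}{L}\Big)^p+\sum_q\Big(\frac{(R^2)_{qq}}{K}\Big)^p,
\end{equation}
with $\Phi=\infty$ when $S$ is singular. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty]$. Define
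\[
\phi_+=\chi(\Phi)\,\mathbf 1(S>0),\qquad \phi_-=\chi(\Phi)\,\big(1-\mathbf 1(S>0)\big).
\]
The next lemma is deterministic.

\begin{lem}\label{cut}
Both $\phi_+$ and $\phi_-$ satisfy the hypotheses of Lemma \ref{lind}, with $D=CL^{22}$ and $\delta=CL^{21}N^{-1/8}$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm}]
Since $21\epsilon<1/8$ and $22\epsilon<\gamma/2$, Lemmas \ref{lind} and \ref{cut} give
\[
\E\phi_\pm(X)=\E\phi_\pm(Y)+o(1).
\]
There are at most $6N^2$ terms in (\ref{Phi}). By Lemma \ref{gauss}, with probability tending to one, all the terms of $\Phi(Y)$ are at most $L^{-p/2}\le N^{-11}$, and then $\chi(\Phi(Y))=1$. So (\ref{event}) and (\ref{airy}) show that $\E\phi_+(Y)\to F_1(s)$ and $\E\phi_-(Y)\to1-F_1(s)$. But
\[
\E\phi_+(X)\le\Prob\big(\lambda_1(X)<E\big)\le1-\E\phi_-(X).
\]
Hence $\Prob(\lambda_1(X)<E)\to F_1(s)$. This holds for a dense set of $s$, and $F_1$ is continuous, so (\ref{tw}) follows for every $s$.
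\end{proof}

\section{Proof of Lemma \ref{const}}\label{pconst}

For $0<c<\lambda_-$ put $g(c)=\int(\lambda-c)^{-1}dF(\lambda)$ and $\psi(c)=1/c+ag(c)$. Equations (\ref{cN}) and (\ref{musigma}) say that
\[
\psi'(c_N)=0,\qquad \mu_N=\psi(c_N),\qquad \sigma_N^{-3}=\psi''(c_N)/2 .
\]
The Marchenko--Pastur equation \cite{BS} reads $c=-1/g+b/(1+ag)$. Set $d=b-a$ and substitute $ag=(v+a)/d$. Then
\[
c=\frac{d^2v}{(v+a)(v+b)},\qquad \psi=\frac1{d^2}\Big((1+d)v+\frac{ab}{v}+a(1+d)+b\Big),
\]
and $v$ increases from $0$ to $\sqrt{ab}$ as $c$ increases from $0$ to $\lambda_-$. The only critical point is $v=\sqrt{ab/(1+d)}$. At this point, with subscripts denoting derivatives in $v$,
\[
\psi=\frac{b(v+a)^2}{d^2v^2},\qquad c_v=\frac{d^3v^2}{(v+a)^2(v+b)^2},\qquad
\frac{\psi''(c_N)}2=\frac{\psi_{vv}}{2c_v^2}=\frac{ab\,(v+a)^4(v+b)^4}{d^8v^7}.
\]
Now $a=\sin^2\alpha/\sin^2\beta$, $b=\cot^2\beta$ and $d=\cos\omega\cos(\alpha-\beta)/\sin^2\beta$. Therefore
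\[
v=\frac{\tan\alpha}{\tan\beta},\qquad \frac{v+a}{d}=\tan\alpha\tan\omega,\qquad \frac{v+b}{d}=\frac{\cos\beta}{\cos\alpha\cos\omega}.
\]
Substitution gives
\[
\mu_N=\tan^2\omega,\qquad \sigma_N^{-3}=\frac{\sin^3\beta\,\sin^4\omega}{\sin\alpha\cos\alpha\cos\beta\,\cos^8\omega}.
\]
As $N_1=n\sin^2\beta$, the lemma follows.\qed

\section{Proof of Lemma \ref{gauss}}

\subsection{Eigenvalues}

Let $\Delta=\min_k|E-\lambda_k|$. For fixed $k$ and $0<t<1$, (\ref{airy}) gives
\[
\limsup_{N\to\infty}\Prob\big(\min_l|\hat\lambda_l-s|\le t\big)\le\Prob\big(\min_{l\le k}|\xi_l-s|\le t\big)+\Prob(\xi_k\ge s-1).
\]
The right side is arbitrarily small if we take $k$ large and then $t$ small. Thus $1/\Delta=O_p(N^{2/3})$. Also $|E-\lambda_1|=O_p(N^{-2/3})$.

The function $\lambda_1\varrho$ from (G1) vanishes at $\lambda_1=\lambda_2$ and decays like $\lambda_1^{-(N-N_2-M_1+1)/2}$ at infinity. Its derivative in $\lambda_1$ therefore integrates to zero, which means that
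\[
\E\sum_{k=2}^m\frac{\lambda_1}{\lambda_1-\lambda_k}=\frac n2\,\E\frac{\lambda_1}{1+\lambda_1}-\frac{|N_1-M_1|+1}{2}\le N .
\]
Each zero eigenvalue adds $1$ to this sum, and $1/\lambda_1=O_p(1)$. Hence $\sum_{k=2}^{M_1}(\lambda_1-\lambda_k)^{-1}=O_p(N)$. Since
\[
\lambda_1-\lambda_k\le\big(1+|E-\lambda_1|/\Delta\big)\,|E-\lambda_k|
\]
and the first factor is $O_p(1)$, we obtain
\begin{equation}\label{sums}
\sum_{k=1}^{M_1}\frac1{|E-\lambda_k|}=O_p(N),\qquad \sum_{k=1}^{M_1}\frac1{(E-\lambda_k)^2}\le\frac{O_p(N)}{\Delta}=O_p(N^{5/3}).
\end{equation}

\subsection{Eigenvectors}

Put $W=YU_2U_2^TY^T$ and $B=YU_1U_1^TY^T$. Choose $u_1,\dots,u_{M_1}$ with $u_k^TWu_l=\delta_{kl}$ and $u_k^TBu_l=\lambda_k\delta_{kl}$. Since $S=EW-B$, (\ref{R}) becomes
\begin{equation}\label{spec}
R=\sum_k\frac{v_kv_k^T}{E-\lambda_k}-\begin{pmatrix}0&0\\0&A\end{pmatrix},\qquad v_k=\begin{pmatrix}u_k\\AY^Tu_k\end{pmatrix}.
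\end{equation}
By (G3), $\|Y\|+\|W^{-1}\|\le C$ with probability tending to one. On this event the matrices $(u_1,\dots,u_{M_1})$ and $(v_1,\dots,v_{M_1})$ have norm at most $C$, because $\sum_ku_ku_k^T=W^{-1}$ and $\|A\|\le C$.

Let $O_0,O_1,O_2$ be independent Haar orthogonal matrices of sizes $M_1,N_1,N-N_2$, independent of $Y$. The orthogonal matrix
\[
Q=U_1O_1U_1^T+U_2O_2U_2^T+I-UU^T
\]
commutes with $U_1U_1^T$ and $U_2U_2^T$. Replace $Y$ by $O_0YQ^T$ and $u_k$ by $O_0u_k$. This preserves the law of $Y$ and the eigenvalues, and turns $v_k$ into
\[
\begin{pmatrix}O_0u_k\\ (EU_2O_2U_2^T-U_1O_1U_1^T)Y^Tu_k\end{pmatrix}.
\]
Given the original $Y$ in the event above, each coordinate is a sum of at most two terms $x^TO_jy$, with $x,y$ fixed and of bounded length. A coordinate of a uniform unit vector in $\mathbb R^l$ exceeds $t$ in modulus with probability at most $2e^{-lt^2/2}$. A union bound now gives
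\[
\max_{k,q}v_k(q)^2=O_p(N^{-1}\log N).
\]
Finally, on the same event, (\ref{spec}) implies
\[
|R_{qr}|\le\sum_k\frac{|v_k(q)v_k(r)|}{|E-\lambda_k|}+C,\qquad
(R^2)_{qq}=\|Re_q\|^2\le C\sum_k\frac{v_k(q)^2}{(E-\lambda_k)^2}+C .
\]
Both claims follow from (\ref{sums}).\qed

\section{Proof of Lemma \ref{lind}}

\subsection{One row}

Let $z,z'$ be independent random vectors in $\mathbb R^N$. Assume that their coordinates are independent and centered, with absolute moments of order $4+\gamma$ at most $CN^{-2-\gamma/2}$. Let $g$ have derivatives of orders $1$ to $5$ bounded by $D$. Exchange the coordinates one at a time, and expand $g$ to fourth order about zero in the exchanged coordinate. At the value $t$ the remainder is at most $D\min(t^4,|t|^5)\le D|t|^{4+\gamma}$. Thus
\begin{equation}\label{swap}
\E g(z)-\E g(z')=\sum_{j=1}^N\sum_{k=2}^4\frac{\E z_j^k-\E (z_j')^k}{k!}\,\E\,\partial_j^kg(z^{[j]})+O(DN^{-1-\gamma/2}),
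\end{equation}
where $z^{[j]}=(z_1,\dots,z_{j-1},0,z'_{j+1},\dots,z'_N)$. In particular, if the variances of $z$ and $z'$ agree in all but at most two coordinates, then
\begin{equation}\label{crude}
|\E g(z)-\E g(z')|\le CDN^{-1/2}.
\end{equation}

Let $f$ be $\phi$ as a function of row $i$, with the other rows fixed. Let $x,y$ be the $i$th rows of $X,Y$. Their variances agree, so (\ref{swap}) gives
\begin{equation}\label{first}
|\E f(x)-\E f(y)|\le C\sum_j\Big(N^{-3/2}|\E\,\partial_j^3f(x^{[j]})|+N^{-2}|\E\,\partial_j^4f(x^{[j]})|\Big)+CDN^{-1-\gamma/2}.
\end{equation}
Since $f$ is even, $g=\partial_j^3f$ is odd. Apply (\ref{swap}) to this $g$, with $z=x^{[j]}$ and with $z'$ an independent copy of $-x^{[j]}$. The left side equals $2\E g(x^{[j]})$, and the even moments agree. Therefore
\begin{equation}\label{odd}
|\E\,\partial_j^3f(x^{[j]})|\le CN^{-3/2}\sum_l|\E\,\partial_j^3\partial_l^3f(x^{[j][l]})|+CDN^{-1-\gamma/2}.
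\end{equation}
The vectors $x^{[j]}$ and $x^{[j][l]}$ have variance $1/N$ in all but at most two coordinates. By (\ref{crude}), they can be replaced by $w=x$, or by $w=y$, in the expectations of the fourth and sixth derivatives. Each replacement costs $CDN^{-1/2}$ and uses derivatives of $f$ of order at most $11$. Inserting (\ref{odd}) in (\ref{first}) and using $\gamma\le1$, we find for both choices of $w$ that
\begin{equation}\label{row}
|\E f(x)-\E f(y)|\le CN^{-3}\sum_{j,l}\E\Big(|\partial_j^4f(w)|+|\partial_j^3\partial_l^3f(w)|\Big)+CDN^{-1-\gamma/2}.
\end{equation}
By averaging, (\ref{row}) also holds when the law of $w$ is a mixture of those of $x$ and $y$.

\subsection{All rows}

For $0\le t\le1$, form $X^t$ by taking each row, independently, from $X$ with probability $t$ and from $Y$ otherwise. Let $f_i$ be $\phi$ as a function of row $i$, with the other rows taken from $X^t$. Let $x^{(i)},y^{(i)}$ be the $i$th rows of $X,Y$. Differentiating the product measure gives
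\[
\frac{d}{dt}\E\phi(X^t)=\sum_{i=1}^{M_1}\E\big[f_i(x^{(i)})-f_i(y^{(i)})\big].
\]
Apply (\ref{row}) conditionally on the other rows, with $w$ equal to the $i$th row of $X^t$. For every $i$ the derivatives are then evaluated at the same matrix $X^t$. So (\ref{avg}) bounds the absolute value of the sum by $C(\delta+DN^{-\gamma/2})$. Integration over $t$ completes the proof.\qed

\section{Proof of Lemma \ref{cut}}\label{pcut}

\subsection{Symmetry and smoothness}

Changing the sign of row $i$ of $X$ conjugates both $S$ and $R$ by the diagonal matrix that changes the sign of coordinate $i$. This leaves $\Phi$ and $\phi_\pm$ unchanged.

Near a matrix at which $S$ is invertible, $\Phi$ is smooth and $\mathbf 1(S>0)$ is constant. Near a matrix at which $S$ is singular, $\Phi>1$, because $S^{-1}$ is a block of $R$. Hence $\phi_\pm$ is smooth, and it suffices to bound the derivatives of $\chi(\Phi)$ at points where $\Phi\le1$.

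\subsection{Estimation of the derivatives}

Write $\Phi=\sum_\zeta\zeta^p$, where $\zeta$ runs over the at most $6N^2$ functions $R_{qr}/L$ and $(R^2)_{qq}/K$. Let $q(\zeta)=q$ be the first index. At a point where $\Phi\le1$ we have $|\zeta|\le1$ for every $\zeta$. By the Cauchy--Schwarz and H\"older inequalities,
\begin{equation}\label{bounds}
|R_{qr}|\le L,\qquad |(R^2)_{qr}|\le K,\qquad \sum_\zeta|\zeta|^{p-11}\le(6N^2)^{11/p}\le6L .
\end{equation}
Fix a row $i$ and a set $J$ of at most $11$ columns. Define
\[
h_q=|R_{qi}|+\sum_{j\in J}|R_{q,M_1+j}|,\qquad \Theta=\sum_\zeta|\zeta|^{p-11}h_{q(\zeta)} .
\]
Then $h_q\le CL$ and $\Theta\le CL^2$.

Let $\partial$ be any derivative of order $k$, $1\le k\le11$, in the variables $X_{ij}$, $j\in J$. By (\ref{dR}), $\partial R_{qr}$ is a sum of a bounded number of products
\[
\pm R_{qq_1}R_{r_1q_2}\cdots R_{r_kr}
\]
of $k+1$ factors, whose inner indices belong to $\{i\}\cup(M_1+J)$. The first factor is at most $h_q$ in modulus, so $|\partial R_{qr}|\le CL^kh_q$. Likewise, $\partial(R^2)_{qq}$ is a sum of such products with $r=q$, in which exactly one factor is an entry of $R^2$ instead of $R$. At least one of the two end factors is still an entry of $R$, and is at most $h_q$ in modulus. So $|\partial(R^2)_{qq}|\le CKL^{k-1}h_q$. In both cases,
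\[
|\partial\zeta|\le CL^{k-1}h_{q(\zeta)} .
\]
Two applications of the chain rule now give
\[
|\partial\Phi|\le C\sum_\zeta\sum_{\nu=1}^k|\zeta|^{p-\nu}L^{k-\nu}h_{q(\zeta)}^\nu\le CL^{k-1}\Theta
\]
and
\begin{equation}\label{dchi}
|\partial\chi(\Phi)|\le C\sum_{\nu=1}^kL^{k-\nu}\Theta^\nu\le CL^{2k-2}\Theta\le CL^{20}\Theta .
\end{equation}
Since $\Theta\le CL^2$, we can take $D=CL^{22}$.

It remains to check (\ref{avg}). Take $J=\{j,l\}$ and average over $i\le M_1$ and $j,l\le N$. As $\sum_rR_{qr}^2=(R^2)_{qq}\le K$, the average of $h_q$ is at most
\[
\sqrt{K/M_1}+2\sqrt{K/N}\le CN^{-1/8}
\]
for every $q$. The weights $|\zeta|^{p-11}$ do not depend on $i,j,l$, so by (\ref{bounds}) the average of $\Theta$ is at most $CLN^{-1/8}$. Together with (\ref{dchi}), this gives (\ref{avg}) with $\delta=CL^{21}N^{-1/8}$.\qed

\end{document}
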